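# Statistical foundations of stable RKHSs: exact asymptotics of the stable spline estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stable reproducing kernel Hilbert spaces (RKHSs) are standard hypothesis spaces in linear system identification. The estimator used in practice combines a stable spline, TC or DC kernel with regularized least squares and learns the hyperparameters by marginal likelihood. Available asymptotic results either fix a finite model order or prescribe the hyperparameters. In this paper we analyze the estimator in its infinite-dimensional space, with no bounds on the scale factor or on the decay rate. First, an oracle inequality is obtained for every nonzero stable system. Next, for a class containing all stable rational systems with infinite impulse response, marginal likelihood is proved to recover the modulus and the multiplicity of the dominant pole. On this class the estimator attains the minimax error in $\ell_1$ and $\ell_2$, including the constant, and its Bayesian intervals for the frequency response have asymptotically exact coverage. Finally, kernel stability is shown not to guarantee convergence in the BIBO norm. Convergence holds if the impulse response satisfies $\sum_k k^{1/2}|g_k|<\infty$, while for any smaller exponent the BIBO gain of the estimate can diverge polynomially.

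## 1 Introduction

A positive semidefinite kernel determines a reproducing kernel Hilbert space (RKHS) [2], whose norm can be used to regularize function estimation. In linear system identification the unknown function is an impulse response. The relevant spaces are the stable RKHSs, whose elements are all absolutely summable. The best known are induced by the stable spline, TC and DC kernels [8,20,21]. These depend on a scale factor and a decay rate, which are normally tuned by marginal likelihood [22].

The structure of stable RKHSs is now well understood. Starting from the operator characterization in [6], Bisiacco and Pillonetto [4] located the stable kernels between the absolutely summable and the finite-trace ones and described them through Mercer expansions. Further developments are in [9,14,18]. It is also observed in [4] that regularized least squares resembles classical least squares on an orthonormal basis, with continuous hyperparameters taking the place of the model order. This leads to the questions studied here. Which complexity does marginal likelihood select? Is that choice optimal? Does searching in a stable space make the estimate converge in the norm that defines stability?

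Existing answers are partial. Marginal likelihood tuning is studied in [5,19], and its asymptotic theory is developed in [12,13,16] for FIR models of fixed order. In that regime the estimator has the same limit law as unregularized least squares [12], and there is no order to select. In infinite dimension, consistency with a prescribed regularization parameter is proved in [17]. The closest result is that of Pillonetto and Scampicchio [23], who bound the $\ell_2$ error for white inputs and give conditions under which stable spline estimators are optimal in order. In statistics, empirical Bayes rates and coverage are treated in [25,28]. Those results hold up to constants and do not cover these kernels or the $\ell_1$ loss. To our knowledge, neither the limit of the tuned hyperparameters nor the exact error has been obtained for an infinite impulse response. The contributions of this paper are the following.

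First, we show that for any nonzero stable system the estimator fits the noiseless output as well as the best FIR model, up to a logarithmic factor. Under mild tail conditions this gives bounds in $\ell_2$ and $\ell_1$. The true system need not belong to any of the RKHSs in use.

The second and main contribution is an exact theory for exponentially decaying systems. If the dominant pole has modulus $\rho$, the estimated decay rate converges to $\rho^2$. With $N$ data, the estimate is within $O_P(N^{-1/2})$ in $\ell_1$ of a least squares FIR estimate whose order is asymptotic to $\log N/(2\log(1/\rho))$. We deduce that it attains the exact minimax constant without knowing $\rho$, and that its uncertainty bounds are asymptotically correct.

Third, we find the sharp moment condition for convergence in the BIBO norm. Below it, there are explicit stable systems whose estimates, although each is stable, have gains tending to infinity.

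The paper is organized as follows. Section 2 defines the estimator. Section 3 contains the oracle inequality, Section 4 the exact asymptotics and Section 5 the condition for BIBO convergence. Section 6 concludes, and all proofs are in the Appendix.

## 2 Overview on stable kernels and marginal likelihood tuning

A system with impulse response $g=(g_1,g_2,\ldots)\in\ell_1$, initially at rest, generates the data

$$y_t=\sum_{k=1}^{t}g_ku_{t-k}+\varepsilon_t,\qquad t=1,\ldots,N.$$

We write $y=\Phi g+\varepsilon$, where $\Phi_{tk}=u_{t-k}$ for $k\le t$ and $\Phi_{tk}=0$ otherwise. The following assumptions hold throughout.

- The noise is white and Gaussian with variance $\sigma^2>0$, and is independent of the input.
- The input is $u_t=\sum_{j\ge0}\kappa_jw_{t-j}$, where $\sum_j|\kappa_j|<\infty$ and the $w_t$ are i.i.d. sub-Gaussian with zero mean and unit variance.
- The input spectrum $\varphi(\omega)=|\sum_j\kappa_je^{\mathrm ij\omega}|^2$ is strictly positive.

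The kernel belongs to any one of the three families

$$
\begin{aligned}
\text{TC (first-order stable spline):}\quad&K_{ij}=\lambda\,\alpha^{\max(i,j)},\\
\text{SS (second-order stable spline):}\quad&K_{ij}=\lambda\Big(\tfrac12\alpha^{(i+j+\max(i,j))/3}-\tfrac16\alpha^{\max(i,j)}\Big),\\
\text{DC:}\quad&K_{ij}=\lambda\,\alpha^{(i+j)/2}\gamma^{|i-j|}.
\end{aligned}
$$

In each case $K_{kk}\propto\alpha^k$. The hyperparameter vector $\theta$ contains $\lambda\in(0,\infty)$, $\alpha\in(0,1)$ and, for DC, $\gamma\in[-\bar\gamma,\bar\gamma]$ with $\bar\gamma<1$ fixed. All these kernels are absolutely summable, hence stable. The RKHS is denoted by $\mathcal H$ and its norm by $\|\cdot\|_K$.

Up to a constant, minus twice the log marginal likelihood is

$$J(\theta)=y^\top(\Phi K\Phi^\top+\sigma^2I)^{-1}y+\log\det(\Phi K\Phi^\top+\sigma^2I).\tag{1}$$

Since the parameter set is not compact, we let $\hat\theta$ be any measurable choice with $J(\hat\theta)\le\inf_\theta J(\theta)+1$. This includes the exact optimizer whenever it exists. With $K$ evaluated at $\hat\theta$, the estimator is

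$$\hat g=\arg\min_{f\in\mathcal H}\ \|y-\Phi f\|_2^2+\sigma^2\|f\|_K^2.\tag{2}$$

The least squares FIR estimate of order $d$, padded with zeros, is denoted by $\bar g^{(d)}$. For any sequence $f$, the sequence $f_{\le d}$ retains its first $d$ entries, and $f_{>d}=f-f_{\le d}$. All limits are for $N\to\infty$.

**Remark 1.** The variance $\sigma^2$ is taken as known for simplicity. The results remain true if it is replaced in (1) and (2) by an estimate with error $o_P(\sqrt{\log N/N})$, uniformly in $g$ where the statement is uniform. See Section 7.9.

## 3 An oracle inequality for stable systems

The first result compares (2) with FIR models of arbitrary order.

**Theorem 2 (Oracle inequality).** Let $g\in\ell_1$, $g\neq0$. For any deterministic orders $d=d_N\in\{1,\ldots,N\}$, set

$$r_N=\|g_{>d}\|_2^2+\frac{d\log N}{N}.$$

(i) One has $N^{-1}\|\Phi(\hat g-g)\|_2^2=O_P(r_N)$.

(ii) If $r_N=o((\log N)^{-3})$, then $\|\hat g-g\|_2^2=O_P(r_N)$.

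(iii) If $r_N=O(N^{-a})$ for some $a>0$, then $\|\hat g-g\|_1\le\|g_{>d}\|_1+O_P\big(r_N\sqrt{N/\log N}\big)$. ∎

The order $d$ appears only in the bound, so it can be optimized using knowledge of $g$. In particular, the normalized output error tends to zero for every nonzero stable system. If $\|g_{>d}\|_2=O(d^{-s})$, the squared $\ell_2$ error is $O_P((\log N/N)^{2s/(2s+1)})$. So the estimator adapts to polynomial decay, even though every function in $\mathcal H$ decays exponentially.

## 4 Exact asymptotics for exponentially stable systems

### 4.1 Hyperparameter limits and connection with least squares

For $0<\rho<1$, $p\ge0$ and $M\ge1$, define

$$\mathcal G(\rho,p,M)=\Big\{g:\ M^{-1}k^p\rho^k\le\Big(\sum_{j\ge k}g_j^2\Big)^{1/2}\le Mk^p\rho^k\ \ \forall k\ge1\Big\}.$$

This is an exponential counterpart of the self-similarity condition used in [28].

Every stable rational system that is not FIR belongs to one of these classes. Let $\rho$ be the largest modulus of its poles and $p+1$ the largest multiplicity among the poles of that modulus. Let $z_1,\ldots,z_r$ be the poles attaining both. Then

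$$g_k=k^p\Big(\sum_{j=1}^rc_jz_j^k+o(\rho^k)\Big),\qquad c_j\ne0.\tag{3}$$

The upper bound is immediate. The lower one follows by applying the inverse Vandermonde matrix to $r$ consecutive values of the sum.

The relevant order and error levels are

$$m=\Big\lceil\frac{\log N+2p\log\log N}{2\log(1/\rho)}\Big\rceil,\qquad \mathcal E_1=\sigma m\sqrt{\frac{2\nu}{\pi N}},\qquad \mathcal E_2=\sigma\sqrt{\frac{\nu m}{N}},$$

where $\nu=\frac1{2\pi}\int_{-\pi}^{\pi}d\omega/\varphi(\omega)$.

**Theorem 3 (Exact asymptotics).** For each of the three kernel families, the following statements hold uniformly over $g\in\mathcal G(\rho,p,M)$.

(i) There is a constant $C$ such that, with probability tending to one,

$$|\hat\alpha-\rho^2|\le\frac{C}{\log N},\qquad C^{-1}\le\frac{\hat\lambda}{(\log N)^{2p}}\le C.$$

(ii) One has $\|\hat g-\bar g^{(m)}\|_1=O_P(N^{-1/2})$.

(iii) For $q=1,2$, one has $\|\hat g-g\|_q/\mathcal E_q\to1$ in probability. ∎

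A link between $\alpha$ and the dominant pole has long guided kernel design, see e.g. [20,30]. Part (i) shows that marginal likelihood finds it: $\sqrt{\hat\alpha}$ estimates $\rho$, and $\log\hat\lambda/(2\log\log N)$ estimates $p$. The limit is a boundary value, since $g\in\mathcal H$ holds exactly when $\alpha>\rho^2$.

Part (ii) makes the comparison in [4] quantitative. Tuning the continuous hyperparameters amounts to selecting the order $m$, at which the tail of $g$ reaches the noise level.

For the TC kernel the limits can be computed explicitly. Let $I_p(t)=\int_0^1x^{2p}e^{-tx}dx$, and let $t_p$ minimize the strictly convex and coercive function $t/2+\log I_p(t)$. By symmetry, $t_0=0$.

**Theorem 4 (Limits of the TC hyperparameters).** Let $g$ be rational and satisfy (3). For the TC kernel, in probability,

$$m\log\frac{\hat\alpha}{\rho^2}\to t_p,\qquad \frac{\hat\lambda}{m^{2p}}\to\frac{I_p(t_p)}{1-\rho^2}\sum_{j=1}^r|c_j|^2|1-z_j|^2.$$

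∎

The limits do not depend on the input spectrum, the noise variance or the faster modes. For example, $g_k=c\rho^k$ gives $\hat\alpha=\rho^2+o_P(1/\log N)$ and $\hat\lambda\to c^2(1-\rho)/(1+\rho)$.

### 4.2 Minimax optimality

The errors in Theorem 3 cannot be improved, even by an estimator that knows $\rho$, $p$ and $M$.

**Theorem 5 (Matching lower bound).** Assume that $\mathcal G(\rho,p,M_0)$ is nonempty and let $M>M_0$. For any estimators $\tilde g=\tilde g_N(u,y)$, any $\eta\in(0,1)$ and $q=1,2$,

$$\sup_{g\in\mathcal G(\rho,p,M)}\mathbb P\big(\|\tilde g-g\|_q\ge(1-\eta)\mathcal E_q\big)\to1.$$

∎

Errors of order $\sqrt{\log N/N}$ are familiar for analytic classes. Sharp constants in white noise are given in [11], and minimax and adaptive rates for transfer functions in [10]. The new fact is that the standard estimator (1)–(2) attains the constant, in both norms and on all these classes at once. The optimality is nonparametric: a correctly specified rational model can still reach the rate $N^{-1/2}$.

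The lower bound on the tail in the definition of $\mathcal G$ cannot be removed.

**Proposition 6 (An upper envelope is not enough).** For every $\rho\in(0,1)$ there are $c>0$ and systems $g^{(N)}$ with $|g^{(N)}_k|\le\rho^k$ such that, with probability tending to one,

$$\|\hat g-g^{(N)}\|_2^2\ge c(\log N)^2/N.$$

∎

On this larger class, least squares of order $m$ still has squared error $O_P(\log N/N)$, by (8) below. So marginal likelihood is not minimax there, even in order.

### 4.3 Validity of the Bayesian uncertainty bounds

In the Bayesian reading of (2), the posterior covariance of $g$ is

$$\hat P=K-K\Phi^\top(\Phi K\Phi^\top+\sigma^2I)^{-1}\Phi K,$$

evaluated at $\hat\theta$. Error bounds based on $\hat P$ treat $g$ as random and ignore the estimation of $\theta$. They are nevertheless asymptotically correct for a fixed system.

**Theorem 7 (Exact coverage).** Let $v\in\ell_\infty\setminus\ell_2$. Uniformly over $g\in\mathcal G(\rho,p,M)$,

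$$\frac{\sum_kv_k(\hat g_k-g_k)}{\sqrt{v^\top\hat Pv}}\to\mathcal N(0,1)\quad\text{in distribution.}$$

∎

The choice $v_k=1$ gives the static gain. The choices $v_k=\cos\omega k$ and $v_k=-\sin\omega k$, with $0<\omega<\pi$, give the real and imaginary parts of the frequency response. No inflation of the intervals is needed.

## 5 The sharp moment condition for convergence in the BIBO norm

The quantity $\|\hat g-g\|_1$ is the worst-case output error over inputs bounded by one. A stable kernel makes it finite. The next result shows when it also tends to zero.

**Theorem 8 (BIBO convergence and divergence).** For each of the three kernel families the following holds.

(i) If $g\ne0$ and $\sum_kk^{1/2}|g_k|<\infty$, then $\|\hat g-g\|_1\to0$ in probability.

(ii) Let $0<a<1/2$. Set $g_k=k^{-a}$ if $k$ is a power of two and $g_k=0$ otherwise, so that $\sum_kk^s|g_k|<\infty$ for every $s<a$. Then, in probability,

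$$\frac{\log\|\hat g\|_1}{\log N}\to\frac{1-2a}{2+4a}>0.$$

Hence the exponent $1/2$ in (i) cannot be lowered. ∎

The condition in (i) also appears in the classical theory of high-order least squares [15]. The system in (ii) is a train of weak echoes. To capture them, marginal likelihood leaves more than $\sqrt N$ coefficients almost unpenalized, and each of these absorbs noise of size $N^{-1/2}$. This is in line with the difficulties of the TC kernel with late dynamics reported numerically in [18].

The identification problem itself is not to blame. By (8) below, least squares of order $\lceil\log N\rceil$ converges in $\ell_1$ for every stable system. Nor would a stricter stability test exclude these kernels, since they lie in the smallest class of the hierarchy in [4].

## 6 Conclusions

The results describe the stable spline estimator with data-driven hyperparameters in its infinite-dimensional space. For systems with regular exponential decay, marginal likelihood finds the dominant decay rate, attains the minimax constant and returns valid uncertainty bounds. For general stable systems it remains accurate in output error, but BIBO convergence depends on a moment of the true impulse response and does not follow from kernel stability. The analysis is asymptotic and concerns open-loop experiments in discrete time. Closed-loop data, continuous time and other tuning criteria are not covered.

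## 7 Appendix

Dividing $y$ and $g$ by $\sigma$, and $\lambda$ by $\sigma^2$, we assume $\sigma=1$. We take $N$ large and set

$$L=\log N,\qquad n_0=\lfloor N/L^2\rfloor.$$

The system $g$ ranges over a compact subset of $\ell_1\setminus\{0\}$, such as a singleton or $\mathcal G(\rho,p,M)$. Positive constants $c,C$ may change from line to line. They can depend on this set, the input law, $\bar\gamma$ and the fixed parameters of a statement, but not on $N$ or $\theta$.

The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $\|\cdot\|_F$ the Frobenius norm, and $\|\cdot\|_{1\to1}$ the operator norm on $\ell_1$. The columns of $\Phi$ are $\phi_k$. The first $j$ of them form $\Phi_j$, and $\Pi_j$ is the orthogonal projection onto their span. We set $R=\Phi^\top\Phi$ and let $\Sigma$ be the Toeplitz covariance of the input. Leading $j\times j$ blocks are denoted by $R_j,\Sigma_j,K_j$. Finally, $Z$ is the shift $Zf=(0,f_1,f_2,\ldots)$ and $\nabla=I-Z^\top$.

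### 7.1 Preliminary lemmas

The first lemma uses the known representation of these kernels as modulated stationary covariances [7,9,30]. What matters here is that the constants are uniform in $\theta$.

**Lemma 9.** Each kernel can be written as $K=D^{1/2}TD^{1/2}$, where $T$ is Toeplitz, $D=\operatorname{diag}(\mu\alpha^k)$ and $c(1-\alpha)^3\le\mu/\lambda\le C$. Moreover,

$$cD\preceq K\preceq C(1-\alpha)^{-4}D,\qquad \|\nabla^2f\|^2\le C\mu\alpha\|f\|_K^2,\qquad |(T^{-1})_{ij}|\le C2^{-|i-j|}.\tag{4}$$

*Proof.* The sequence $x^{|k|}$ has Fourier transform $(1-x^2)/|1-xe^{\mathrm i\omega}|^2$. It follows that $T$ has symbol $|G(e^{\mathrm i\omega})|^{-2}$ with

$$
\begin{aligned}
\text{TC:}\quad&G(z)=1-\sqrt\alpha z,&&\mu=\lambda(1-\alpha),\\
\text{DC:}\quad&G(z)=1-\gamma z,&&\mu=\lambda(1-\gamma^2),\\
\text{SS:}\quad&G(z)=\frac{(1-\beta z)(1-\beta^3z)}{1+\zeta z},&&\mu=\frac{\lambda(1-\beta^2)^3(1+\beta^2)}{3(1+\zeta^2)}.
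\end{aligned}
$$

Here $\beta=\alpha^{1/6}$, and $\zeta\in(0,1/3)$ solves $2\zeta/(1+\zeta^2)=\beta/(1+\beta^2)$. For SS we used that $\frac12\beta^{|k|}-\frac16\beta^{3|k|}$ has transform

$$\frac{(1-\beta^2)^3(1+\beta^2+\beta\cos\omega)}{3|1-\beta e^{\mathrm i\omega}|^2|1-\beta^3e^{\mathrm i\omega}|^2}.$$

In all cases $G$ is analytic and bounded by $C$ on $|z|\le2$. On $|z|\le1$ one has $|1-\beta^3z|\le3|1-\beta z|$, and therefore

$$|G(z)|\ge c|1-\sqrt\alpha z|^2\ge c(1-\alpha)^2.$$

These bounds give the first claim in (4).

Next, $T^{-1}=G(Z)G(Z)^\top$, and the $k$-th Taylor coefficient of $G$ is at most $C2^{-k}$ in modulus. This gives the third claim. It also shows that $\mathcal H=D^{1/2}\ell_2$ and $\|f\|_K=\|G(Z^\top)D^{-1/2}f\|$.

The second claim follows from $\nabla^2D^{1/2}=D^{1/2}(I-\sqrt\alpha Z^\top)^2$, because $(1-\sqrt\alpha z)^2/G(z)$ is analytic and bounded by $C$ on the unit disc. □

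We use the Hanson–Wright inequality [27]. If $w$ has independent, centered, uniformly sub-Gaussian entries and $Q$ is a fixed matrix, then with probability at least $1-2e^{-x}$,

$$|w^\top Qw-\mathbb Ew^\top Qw|\le C(\|Q\|_F\sqrt x+\|Q\|x).\tag{5}$$

It also holds for $(u_0,\ldots,u_{N-1})$, which is the image of $w$ under a map of norm at most $\sum_j|\kappa_j|$. For an infinite filter, truncate and pass to the limit.

**Lemma 10.** With probability tending to one,

$$\max_k\|\phi_k\|^2\le CN,\qquad\|\Phi\|^2\le CNL,\qquad\|R_{n_0}/N-\Sigma_{n_0}\|\le CL^{-1/2},\tag{6}$$

so that $cNI\preceq R_{n_0}\preceq CNI$, and, for all $j\le L^2$,

$$\|R_j^{-1}\|_{1\to1}\le C/N,\qquad\sup_k\sum_{i\le j}|R_{ik}|\le CN.\tag{7}$$

*Proof.* We apply (5) with $x=3L$. Each $R_{ik}$ is a quadratic form with $\|Q\|\le1$ and $\|Q\|_F^2\le N$. So all the entries of $R$ are within $C\sqrt{NL}$ of their means $(N+1-\max(i,k))_+\Sigma_{ik}$. This gives the first bound in (6) and the second in (7).

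It also gives $\|R_j/N-\Sigma_j\|_{1\to1}\to0$ uniformly in $j\le L^2$. Baxter's inequality [3] states that $\sup_j\|\Sigma_j^{-1}\|_{1\to1}<\infty$ when the symbol is strictly positive with summable Fourier coefficients. The first bound in (7) follows by a Neumann series.

By Bernstein's inequality, the supremum of a trigonometric polynomial of degree at most $N$ is at most twice its maximum modulus on $8N$ equispaced points. For a block of $n$ consecutive inputs, $|\sum_tu_te^{\mathrm it\omega}|^2$ is a quadratic form with mean at most $Cn$ and $\|Q\|_F\le n$. So its supremum is at most $CnL$. This bounds the squared norm of any section of the convolution matrix of the block. The case $n=N$ gives the bound on $\|\Phi\|$.

Now let $n=n_0$. Complete $\Phi_n$ to the full $(N+n-1)\times n$ convolution matrix $\tilde\Phi$ of $(u_0,\ldots,u_{N-1})$. The added rows involve only the last $n$ inputs, so $\|\tilde\Phi^\top\tilde\Phi-R_n\|\le CnL$. The matrix $\tilde\Phi^\top\tilde\Phi$ is Toeplitz, and its mean is within $Cn$ of $N\Sigma_n$. At each frequency its symbol, truncated to lags below $n$, is a quadratic form with $\|Q\|\le2n$ and $\|Q\|_F^2\le2nN$. The same grid argument gives

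$$\|R_n-N\Sigma_n\|\le C(\sqrt{nNL}+nL)\le CNL^{-1/2}.\qquad\square$$

From now on we work on the event of Lemma 10. For $j\le L^2$, the vector $\chi_j=R_j^{-1}\Phi_j^\top\varepsilon$ is $\mathcal N(0,R_j^{-1})$ given the input. By (7),

$$\|\bar g^{(j)}-g-\chi_j\|_1=\|R_j^{-1}\Phi_j^\top\Phi g_{>j}-g_{>j}\|_1\le C\|g_{>j}\|_1.\tag{8}$$

For each $\theta$, define

$$A=\Phi K\Phi^\top,\qquad S=A(I+A)^{-1},\qquad\Psi=\log\det(I+A),\qquad W=\Psi-\operatorname{tr}S,$$

$$V=(\Phi g)^\top(I-S)\Phi g=\min_{f\in\mathcal H}\big\{\|\Phi(g-f)\|^2+\|f\|_K^2\big\},\qquad U=V+W+L.$$

Since $-\log(1-x)-x\ge x^2/2$, one has $W\ge\frac12\operatorname{tr}S^2$. The next lemma replaces $J$ by the noise-free criterion $U$. Comparing the marginal likelihood with a deterministic criterion is also the strategy of [25]. Here uniformity over the noncompact parameter set comes from counting sign patterns.

**Lemma 11.** Given the input, with probability at least $1-C/N$ one has $\|\varepsilon\|^2\le2N$ and, for all $\theta$ and $j=1,2$,

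$$|J-\|\varepsilon\|^2-V-W|\le C\sqrt{L(V+\operatorname{tr}S^2+L)},\qquad \varepsilon^\top S^j\varepsilon\le2\operatorname{tr}S^j+CL.\tag{9}$$

On this event,

$$U(\hat\theta)\le C\inf_\theta U(\theta),\qquad\|\Phi(\hat g-g)\|^2\le CU(\hat\theta).\tag{10}$$

*Proof.* Only $K_N$ enters $A$, and its entries are polynomials of degree at most $CN$ in $(\lambda,\alpha^{1/6},\gamma)$. So $S_{ik}=Q_{ik}/Q_0$, where $Q_0=\det(I+A)>0$ and all these polynomials have degree at most $CN^2$.

Consider the polynomials $Q_{ik}-lN^{-3}Q_0$ for integers $|l|\le N^3$. There are at most $3N^5$ of them. By the theorem of Warren [29], in the form of [24], $s\ge3$ polynomials of degree at most $d$ in three variables realize at most $(Csd)^3$ sign vectors in $\{-1,0,1\}^s$. Here this number is at most $CN^{21}$. Since $|S_{ik}|\le1$, two parameters with the same sign vector give matrices $S$ at Frobenius distance at most $N^{-2}$.

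Choose one admissible parameter for each sign vector that occurs. Apply (5) and the Gaussian tail bound to each of them with $x=22L$. With probability at least $1-C/N$, we obtain $\|\varepsilon\|^2\le2N$ and

$$|\varepsilon^\top S^j\varepsilon-\operatorname{tr}S^j|\le C(\sqrt L\|S\|_F+L),\qquad|\varepsilon^\top(I-S)\Phi g|\le C(\sqrt L\|(I-S)\Phi g\|+L)$$

at all the chosen parameters. Since $\|\Phi g\|^2\le CN$, passing to any other parameter changes each term by $o(1)$. So these inequalities hold for all $\theta$.

Now (9) follows from $\|(I-S)\Phi g\|^2\le V$ and the identity

$$J-\|\varepsilon\|^2=V+W+2\varepsilon^\top(I-S)\Phi g-(\varepsilon^\top S\varepsilon-\operatorname{tr}S).$$

In particular $U/2-CL\le J-\|\varepsilon\|^2\le2U+CL$. As $U\ge L$, this gives the first part of (10). The second follows from $\Phi(\hat g-g)=S\varepsilon-(I-S)\Phi g$. □

We also work on this event from now on.

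**Lemma 12.** For $1\le d\le N$, one has $\inf_\theta U\le C(\|\Phi g_{>d}\|^2+dL)$.

*Proof.* Take $\mu=N$ and $\alpha=e^{-L/d}$. Then $\mu\alpha^k\ge1$ for $k\le d$, so the choice $f=g_{\le d}$ gives $V\le\|\Phi g_{>d}\|^2+C$. Also $(1-\alpha)^{-1}\le2N$. By (4), (6) and Hadamard's determinant inequality,

$$W\le\Psi\le\sum_k\log(1+CN^6e^{-kL/d})\le CdL.\qquad\square$$

Introduce the notation

$$s_k=N\mu\alpha^k,\qquad h=\log s_1,\qquad\tau=1/\log(1/\alpha).$$

Since $A\succeq c\mu\alpha^k\Phi_k\Phi_k^\top$, the decreasingly ordered eigenvalues of $A$ satisfy

$$a_k(A)\ge cs_k,\qquad k\le n_0.\tag{11}$$

The next lemma shows that a kernel with small $U$ has short memory.

**Lemma 13.** Suppose that $U(\theta)\le N/L^3$. Set $h_0=\log(N/(LU))$ and $n=\lceil\tau(h+12L)\rceil$. Then

$$h\ge h_0/2,\qquad\tau\le CU/h_0^2,\qquad n\le CUL/h_0^2\le n_0,\qquad\operatorname{tr}S\le n+1,$$

and $\|f_{>n}\|_1\le N^{-2}\|f\|_K$ for all $f\in\mathcal H$. In particular, if $U\le N^{1-a}$ for a fixed $a>0$, then

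$$h\ge cL,\qquad\tau\le CU/L^2,\qquad n\le CU/L.\tag{12}$$

*Proof.* Let $f$ attain the minimum defining $V$, and put $v=Z^2\nabla^2g$. Convolution commutes with the shift. Moreover, for any sequence $x$, the sequences $(I-Z)^2x$ and $Z^2\nabla^2x$ differ only in their first two entries. Hence, by (4) and (6),

$$\|(I-\Pi_2)\Phi v\|\le4\|\Phi(g-f)\|+\|\Phi\|\,\|\nabla^2f\|\le C\sqrt{V(1+Ls_1)}.$$

The left side is at least $c\sqrt N\|v_{\le n_0}\|-C\sqrt N\|v_{>n_0}\|_1$. This is at least $c\sqrt N$, because $\nabla^2$ is injective on $\ell_1$ and $g$ lies in a compact set not containing zero. Thus $s_1\ge cN/(LU)$. Since $h_0\ge2\log L\to\infty$, we get $h\ge h_0/2$.

If $k\le\min(n_0,1+\tau h/2)$, then $s_k\ge e^{h/2}$. By (11), each such eigenvalue contributes at least $h/4$ to $W$. Since $W<n_0$, the minimum cannot be $n_0$. Therefore $h(1+\tau h)\le CU$. The bounds on $\tau$ and $n$ follow, using $h_0\le L\le U$.

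Next, $(1-\alpha)^{-1}\le1+\tau\le N$, so (4) gives

$$\sum_{k>n}\sqrt{K_{kk}}\le C(1+\tau)^3e^{(h-n/\tau)/2}\le N^{-2}.$$

The tail bound follows from $|f_k|\le\sqrt{K_{kk}}\|f\|_K$. Finally,

$$\operatorname{tr}S\le n+\operatorname{tr}\big((I-\Pi_n)A\big)\le n+\Big(\sum_{k>n}\|\phi_k\|\sqrt{K_{kk}}\Big)^2\le n+1.\qquad\square$$

Since $\|\hat g\|_K^2\le\|y\|^2\le CN$, whenever the lemma applies at $\hat\theta$ one has

$$\|\hat g_{>n}\|_1\le CN^{-3/2}.\tag{13}$$

### 7.2 Proof of Theorem 2

Averaging over the input gives $\mathbb E\|\Phi g_{>d}\|^2\le N\|g_{>d}\|^2\max\varphi$. By Markov's inequality, Lemma 12 and (10), $U(\hat\theta)=O_P(Nr_N)$. This proves (i).

Under the assumption of (ii), $d\le n_0$ and Lemma 13 applies at $\hat\theta$ with probability tending to one. The vector $x=\hat g_{\le n}-g_{\le d}$ is supported on the first $\max(n,d)\le n_0$ indices, and

$$\hat g-g=x+\hat g_{>n}-g_{>d}.$$

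By (6), (13) and part (i), $cN\|x\|^2\le\|\Phi x\|^2=O_P(Nr_N)$. This proves (ii).

Under the assumption of (iii), (12) gives $\max(n,d)=O_P(Nr_N/L)$. So $\|x\|_1\le\sqrt{\max(n,d)}\,\|x\|=O_P(r_N\sqrt{N/L})$. □

### 7.3 Proof of Theorem 3

Let $b=2\log(1/\rho)$ and $s_k^0=e^{b(m-k)}$. The definition of $m$ gives $m\asymp L$ and $e^{bm}\asymp Nm^{2p}$. Hence

$$Nk^{2p}\rho^{2k}\asymp(k/m)^{2p}s_k^0,\qquad\|g_{>m}\|_1\le CN^{-1/2}.\tag{14}$$

**Lemma 14.** For a large enough constant $C_0$, the estimate $\hat\theta$ belongs to

$$\Theta_N=\{\theta:\ |\log(s_k/s_k^0)|\le C_0\ \text{ for }1\le k\le m\}.$$

*Proof.* Let $\theta_0$ be a parameter with $s_k=s_k^0$ for all $k$, and put $\Gamma=\sum_{k\le m}\log s_k^0=O(L^2)$. The choice $f=g_{\le m}$, (14) and Hadamard's inequality give

$$V(\theta_0)\le Cm,\qquad\Psi(\theta_0)\le\sum_k\log(1+Cs_k^0)\le\Gamma+Cm.$$

So $U\le CL^2$ at $\theta_0$ and, by (10), at $\hat\theta$. By Lemma 13, $\tau\le C$ and $\operatorname{tr}S\le Cm$ at both points. Then (9) gives $|J-\|\varepsilon\|^2-V-\Psi|\le V/2+Cm$ at both points. Comparing them, we obtain $V/2+\Psi\le\Gamma+Cm$ at $\hat\theta$.

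In the rest of the proof all quantities are evaluated at $\hat\theta$. The function $\log(s_k/s_k^0)$ is affine in $k$, so we can write

$$\log(s_k/s_k^0)=\xi+t\Big(\frac km-\frac{m+1}{2m}\Big).$$

By (11), $\Psi\ge\Gamma+m\xi-Cm$. Therefore

$$V/(2m)+\xi\le C.\tag{15}$$

We now bound $V$ from below. Let $f$ attain the minimum defining $V$. Both $\|f_{>n_0}\|_1$ and $\|g_{>n_0}\|_1$ are at most $1/N$. Also $K\preceq CD$, because $\tau\le C$. So

$$V+1\ge c\sum_{k\le m}N\Big((g_k-f_k)^2+\frac{f_k^2}{s_k}\Big)\ge c\sum_{k\le m}\frac{Ng_k^2}{1+s_k}.$$

Fix an integer $k_0$ with $(1+k_0)^{2p}\rho^{2k_0}\le M^{-4}/2$. Subtracting two tails in the definition of $\mathcal G$ gives

$$\sum_{j=k}^{k+k_0-1}g_j^2\ge\tfrac12M^{-2}k^{2p}\rho^{2k}.$$

Thus each of the intervals $[m/8,m/4]$ and $[3m/4,7m/8]$ contains at least $cm$ indices with $Ng_k^2\ge cs_k^0$. On both intervals $s_k^0\ge e^{bm/8}$. On one of them, chosen according to the sign of $t$, one has $\log(s_k/s_k^0)\le\xi-|t|/5$. Hence

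$$V+1\ge cm\min\big(e^{bm/8},e^{-\xi+|t|/5}\big).$$

Since $V\le CL^2$, the minimum is the second term. With (15), this yields $ce^{-\xi+|t|/5}+\xi\le C$. This inequality bounds $\xi$ above and below, and then it bounds $|t|$. □

On $\Theta_N$ one has $\alpha=\rho^2e^{t/m}$ with $|t|\le C$, and $\lambda\asymp\mu\asymp m^{2p}$. This proves part (i). It also gives, uniformly on $\Theta_N$,

$$cD\preceq K\preceq CD,\qquad s_k\le Ce^{-b(k-m)/2}\ \ (k>m),\qquad\sum_{k\le m}s_k^{-1/2}+\sum_{k>m}s_k^{1/2}\le C.\tag{16}$$

**Lemma 15.** Let $\theta\in\Theta_N$ and $v\in\ell_\infty$. Let $x$ minimize $\|\Phi x\|^2+\|x\|_K^2-2v^\top x$ over $\mathcal H$. Set $\bar x=R_m^{-1}v_{\le m}$, padded with zeros, and

$$\Xi=\|D^{-1/2}\bar x\|_\infty+\|D^{1/2}(v-R\bar x)\|.$$

Then $\delta=x-\bar x$ satisfies $\|\Phi\delta\|^2+\|\delta\|_K^2+N\|\delta\|_1^2\le C\Xi^2$.

*Proof.* Put $X^2=\|\Phi\delta\|^2+\|\delta\|_K^2$ and $\psi=D^{-1/2}\delta$. By (16), $\|\psi\|\le CX$ and $\|\delta_{>m}\|_1\le CX/\sqrt N$. Then $\|\Phi\delta_{\le m}\|\le CX$, so $\|\delta_{\le m}\|\le CX/\sqrt N$. Using (16) again, $\|\psi_{\le m}\|_1\le CX$.

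The optimality condition for $x$ in the direction $\delta$ reads

$$X^2=(v-R\bar x)^\top\delta-\langle\bar x,\delta\rangle_K.$$

The first term is at most $\Xi\|\psi\|$ in modulus. By (4), the second is at most

$$\Xi\sum_{i\le m}\sum_j|(T^{-1})_{ij}||\psi_j|\le C\Xi\Big(\|\psi_{\le m}\|_1+\sum_{j>m}2^{m-j}|\psi_j|\Big)\le C\Xi X.$$

So $X\le C\Xi$, and consequently $\|D^{-1/2}x\|_\infty\le C\Xi$.

For $i\le m$, optimality in the $i$-th coordinate gives

$$(R\delta)_i=-\sqrt{N/s_i}\,(T^{-1}D^{-1/2}x)_i.$$

Summing absolute values and using (4), (7) and (16),

$$\|R_m\delta_{\le m}\|_1\le C\sqrt N\,\Xi+CN\|\delta_{>m}\|_1\le C\sqrt N\,\Xi.$$

The first bound in (7) completes the proof. □

Apply the lemma with $v=\Phi^\top y$. Then $x$ is the regularized estimate at $\theta$, and $\bar x=\bar g^{(m)}$. By (14), $\|D^{-1/2}g_{\le m}\|_\infty\le C$. By (8) and (14), for $k\le m$ the error $\bar g_k^{(m)}-g_k$ has conditional second moment at most $C/N$. Therefore

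$$\sup_{\Theta_N}\|D^{-1/2}(\bar g^{(m)}-g_{\le m})\|^2\le C\sum_{k\le m}\frac{N(\bar g^{(m)}_k-g_k)^2}{s_k^0}=O_P(1).\tag{17}$$

The $k$-th entry of $v-R\bar x$ is $\phi_k^\top(I-\Pi_m)(\varepsilon+\Phi g_{>m})$. It does not depend on $\theta$, vanishes for $k\le m$, and has conditional second moment at most $CN$. With the geometric bound in (16), we obtain

$$\sup_{\Theta_N}\Xi=O_P(1).\tag{18}$$

This proves part (ii). Together with (8) and (14), it also gives

$$\|\hat g-g-\chi_m\|_1=O_P(N^{-1/2}).\tag{19}$$

All these bounds are uniform in $g\in\mathcal G$. Since $N^{-1/2}=o(\mathcal E_q)$, part (iii) follows from (6), (19) and the next lemma.

**Lemma 16.** Let $j\sim m$, and let $\chi\in\mathbb R^j$ be centered Gaussian with $\|N\operatorname{Cov}\chi-\Sigma_j^{-1}\|\to0$. Then $\|\chi\|_q/\mathcal E_q\to1$ in probability for $q=1,2$.

*Proof.* The number $1/(\Sigma_j^{-1})_{kk}$ is the error variance of the best linear interpolation of $u_k$ from the other $u_i$ with $1\le i\le j$. By Kolmogorov's interpolation formula [26], it tends to $1/\nu$ as $k$ and $j-k$ tend to infinity. Also, $\|\Sigma_j^{-1}\|\le C$. So $N\|\chi\|^2$ and $\sqrt N\|\chi\|_1$ have means asymptotic to $\nu j$ and $j\sqrt{2\nu/\pi}$, respectively. Both have variance $O(j)$ by the Gaussian Poincaré inequality. Chebyshev's inequality concludes the proof. □

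### 7.4 Proof of Theorem 4

We expand $J$ uniformly on $\Theta_N$. Write $\alpha=\rho^2e^{t/m}$ and $\mu=m^{2p}\mu'$. Then $(\mu',t)$ stays in a compact subset of $(0,\infty)\times\mathbb R$.

The first term of (1) is the minimum of the objective in (2). The value of that objective at $\bar g^{(m)}$ exceeds the minimum by the quantity $X^2$ of Lemma 15, which is $O_P(1)$ by (18). Using (17) and $\|g_{\le m}\|_K^2\le Cm$, we get

$$y^\top(I+A)^{-1}y=\|y-\Phi\bar g^{(m)}\|^2+\|g_{\le m}\|_K^2+O_P(\sqrt m).$$

For the TC kernel, $\|f\|_K^2=\sum_k(f_k-f_{k+1})^2/(\mu\alpha^k)$. By (3), the bounded sequence $(g_k-g_{k+1})^2/(k^{2p}\rho^{2k})$ has Cesàro limit $\Lambda=\sum_j|c_j|^2|1-z_j|^2>0$. Summation by parts gives

$$\|g_{\le m}\|_K^2=m\Lambda I_p(t)/\mu'+o(m).$$

We turn to the determinant. The gradient of $Y\mapsto\log\det(I+YY^\top)$ is $2(I+YY^\top)^{-1}Y$, which has spectral norm at most one. So this function is 1-Lipschitz in the nuclear norm. Take $Y=\Phi_NK_N^{1/2}$. Setting the columns $\phi_k$ with $k>m$ to zero changes $Y$ by at most $\sum_{k>m}\|\phi_k\|\sqrt{K_{kk}}\le C$ in that norm. Hence

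$$\Psi=\log\det(I+K_mR_m)+O(1)=\log\det K_m+\log\det R_m+O(1).$$

The last step uses $\operatorname{tr}\big((K_mR_m)^{-1}\big)\le C\sum_{k\le m}s_k^{-1}\le C$. For the TC kernel, $\det K_m=(1-\alpha)^{-1}\prod_{k\le m}\mu\alpha^k$.

Collecting these expansions, up to a term independent of $\theta$,

$$J(\theta)/m=\log\mu'+t/2+\Lambda I_p(t)/\mu'+o_P(1).$$

The limit function is continuous and has the unique minimizer $t=t_p$, $\mu'=\Lambda I_p(t_p)$. Enlarge $C_0$ so that this point belongs to $\Theta_N$. Since $\hat\theta\in\Theta_N$ minimizes $J/m$ up to $1/m$, its coordinates $(\mu',t)$ converge in probability to that point. Finally, $\lambda=\mu/(1-\alpha)$. □

### 7.5 Proof of Theorem 5

We use the classical Bayesian argument. Fix $g^0\in\mathcal G(\rho,p,M_0)$ and let $j=\lfloor(L-3\log L)/b\rfloor$. Then $j\sim m$ and $\rho^{2j}\ge L^3/N$.

Draw $g=g^0+x$, where $x\sim\mathcal N(0,(L/N)I_j)$ is padded with zeros. Since $\|x\|^2=O_P(L^2/N)=o_P(\rho^{2j})$, the prior probability of $\mathcal G(\rho,p,M)$ tends to one.

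Given $(u,y)$, the vector $x$ is Gaussian with covariance $(R_j+(N/L)I)^{-1}$. By (6), this covariance satisfies the assumption of Lemma 16. Anderson's inequality [1] states that translating a symmetric convex set cannot increase its measure under a centered Gaussian law. So the posterior probability that $\|\tilde g-g\|_q<(1-\eta)\mathcal E_q$ is at most the probability that the centered posterior vector has $q$-norm below $(1-\eta)\mathcal E_q$. This tends to zero by Lemma 16. Averaging over the data and discarding the prior mass outside $\mathcal G(\rho,p,M)$ proves the theorem. □

### 7.6 Proof of Proposition 6

Let $j=\lfloor L/(2b)\rfloor$ and $0<\eta\le1$. Set $g_1^{(N)}=\rho$ and $g_j^{(N)}=\eta L/\sqrt N$, with all other entries zero. Since $\rho^j\ge N^{-1/4}$, for large $N$ these systems lie in the compact set $\{g:\ g_1=\rho,\ |g_k|\le\rho^k\ \forall k\}$. This set does not depend on $\eta$, and neither do the constants below.

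Lemma 12 with $d=1$ and (10) give $U(\hat\theta)\le C(\eta^2L^2+L)$. By (12), $n\le C(\eta^2L+1)$, which is less than $j$ for a small fixed $\eta$. Then (13) gives $|\hat g_j|\le CN^{-3/2}$. So the squared error is at least $\eta^2L^2/(2N)$. □

### 7.7 Proof of Theorem 7

The minimizer in Lemma 15 at $\hat\theta$ is $x=\hat Pv$. By (7) and symmetry, $\|\bar x\|_\infty\le C/N$ and $\|R\bar x\|_\infty\le C$. So (16) gives $\Xi\le C/\sqrt N$, and the lemma yields

$$v^\top\hat Pv=\varsigma_N^2+O(1/N),\qquad\text{where }\ \varsigma_N^2=v_{\le m}^\top R_m^{-1}v_{\le m}.$$

By (19), $v^\top(\hat g-g)=v^\top\chi_m+O_P(N^{-1/2})$. Given the input, $v^\top\chi_m$ is $\mathcal N(0,\varsigma_N^2)$. Finally, $N\varsigma_N^2\ge c\|v_{\le m}\|^2\to\infty$ because $v\notin\ell_2$. So both remainders are negligible. □

### 7.8 Proof of Theorem 8

**1. Convergence.** The assumption gives $\|g_{>d}\|^2\le\|g_{>d}\|_1^2=o(1/d)$. Take $d=\lceil\eta_N\sqrt{N/L}\rceil$, with $\eta_N\to0$ slowly enough that $d\to\infty$ and $d\|g_{>d}\|^2/\eta_N\to0$. Then $r_N=o(\sqrt{L/N})$, and Theorem 2(iii) gives the claim.

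**2. Divergence.** Here $\|g_{>k}\|^2\asymp k^{-2a}$. Take $d=\lceil(N/L)^{1/(1+2a)}\rceil$, so that $r_N\asymp d^{-2a}\asymp dL/N$. Theorem 2 and its proof give

$$U(\hat\theta)=O_P(dL),\qquad\|\hat g-g\|^2=O_P(d^{-2a}),\qquad\|\hat g-g\|_1=O_P(d\sqrt{L/N}).\tag{20}$$

By (13) and (20), $\|g_{>n}\|^2=O_P(d^{-2a})$. This means that $d/n=O_P(1)$. By (12), $h\ge cL$, so that $n\le1+C\tau h$. Let $j=\lfloor d/L\rfloor$, which is deterministic. With probability tending to one, $j\le\tau h/2$, and hence $s_j\ge e^{h/2}\ge N^c$.

Put $v=R_j^{-1}\Phi_j^\top\varepsilon$, padded with zeros, so that $\Phi v=\Pi_j\varepsilon$. By (4) and (6),

$$\|v\|_K^2\le C\|\Pi_j\varepsilon\|^2/s_j=O_P(jN^{-c}).$$

By (9), Lemma 13 and (20),

$$\|\hat g\|_K^2=y^\top S(I-S)y\le2V+2\varepsilon^\top S\varepsilon=O_P(dL).$$

Thus $\langle v,\hat g\rangle_K=o_P(j)$. The optimality condition for (2) in the direction $v$ now gives

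$$(\Pi_j\varepsilon)^\top\Phi(\hat g-g)=\|\Pi_j\varepsilon\|^2-\langle v,\hat g\rangle_K=j(1+o_P(1)).$$

The left side is at most $\|\hat g-g\|_1\max_{k\le N}|\phi_k^\top\Pi_j\varepsilon|$. Given the input, the maximum involves $N$ centered Gaussian variables with variances at most $CN$. So it is at most $C\sqrt{NL}$ with probability tending to one. Therefore, with probability tending to one,

$$\|\hat g-g\|_1\ge cd/\sqrt{NL^3}.$$

Together with (20), this shows that $\log\|\hat g\|_1/L\to1/(1+2a)-1/2$ in probability, as claimed. □

### 7.9 Proof of Remark 1

Let $\hat\sigma^2=1+o_P(\sqrt{L/N})$ be used in (1) and (2), and write the kernel as $\hat\sigma^2K$. The estimate is then the solution of (2) with kernel $K$ and $\sigma=1$. With probability tending to one, the hyperparameters of $K$ minimize $J+(\hat\sigma^2-1)\Psi$ up to an additive constant 2.

Since $\Psi=W+\operatorname{tr}S\le W+\sqrt{2NW}$, the added term is $o_P(1)\,U$ uniformly in $\theta$. So (10) still holds. Apart from (10), minimality of $\hat\theta$ is used only in Lemma 14 and Section 7.4. At all the parameters compared there, $\Psi=O(L^2)$, so the added term is $o_P(1)$. Finally, multiplying $\hat\lambda$ and $\hat P$ by $\hat\sigma^2\to1$ changes none of the conclusions. □

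## References

[1] T.W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.*, 6:170–176, 1955.

[2] N. Aronszajn. Theory of reproducing kernels. *Trans. Amer. Math. Soc.*, 68:337–404, 1950.

[3] G. Baxter. A norm inequality for a "finite-section" Wiener–Hopf equation. *Illinois J. Math.*, 7:97–103, 1963.

[4] M. Bisiacco and G. Pillonetto. On the mathematical foundations of stable RKHSs. *Automatica*, 118:109038, 2020. arXiv:2005.02971.

[5] F.P. Carli, T. Chen, A. Chiuso, L. Ljung, and G. Pillonetto. On the estimation of hyperparameters for Bayesian system identification with exponentially decaying kernels. In *Proc. IEEE Conference on Decision and Control*, 2012.

[6] C. Carmeli, E. De Vito, and A. Toigo. Vector valued reproducing kernel Hilbert spaces of integrable functions and Mercer theorem. *Analysis and Applications*, 4:377–408, 2006.

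[7] T. Chen. On kernel design for regularized LTI system identification. *Automatica*, 90:109–122, 2018.

[8] T. Chen, H. Ohlsson, and L. Ljung. On the estimation of transfer functions, regularizations and Gaussian processes – revisited. *Automatica*, 48:1525–1535, 2012.

[9] X. Fang, J. Zhang, and T. Chen. Characterization of stable RKHSs with Sobolev spaces: from change of variables to modulation of amplitude. arXiv:2611.38602, 2026.

[10] A. Goldenshluger. Nonparametric estimation of transfer functions: rates of convergence and adaptation. *IEEE Trans. Inform. Theory*, 44:644–658, 1998.

[11] Y.K. Golubev, B.Y. Levit, and A.B. Tsybakov. Asymptotically efficient estimation of analytic functions in Gaussian noise. *Bernoulli*, 2:167–181, 1996.

[12] Y. Ju, B. Mu, L. Ljung, and T. Chen. Asymptotic theory for regularized system identification. Part I: Empirical Bayes hyper-parameter estimator. arXiv:2209.12231, 2022.

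[13] Y. Ju, B. Wahlberg, and H. Hjalmarsson. Excess mean squared error of empirical Bayes estimators. arXiv:2503.11863, 2025.

[14] M. Khosravi and R.S. Smith. Diagonally square root integrable kernels in system identification. arXiv:2302.12929, 2023.

[15] L. Ljung and B. Wahlberg. Asymptotic properties of the least-squares method for estimating transfer functions and disturbance spectra. *Adv. Appl. Probab.*, 24:412–440, 1992.

[16] B. Mu, T. Chen, and L. Ljung. On asymptotic properties of hyperparameter estimators for kernel-based regularization methods. *Automatica*, 94:381–395, 2018.

[17] G. Pillonetto. System identification using kernel-based regularization: new insights on stability and consistency issues. *Automatica*, 93:321–332, 2018.

[18] G. Pillonetto and M. Bisiacco. Stability-compatible kernels: beyond Gaussianity for impulse response estimation. arXiv:2611.24272, 2026.

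[19] G. Pillonetto and A. Chiuso. Tuning complexity in regularized kernel-based regression and linear system identification: the robustness of the marginal likelihood estimator. *Automatica*, 58:106–117, 2015.

[20] G. Pillonetto, A. Chiuso, and G. De Nicolao. Regularized estimation of sums of exponentials in spaces generated by stable spline kernels. In *Proc. American Control Conference*, 2010.

[21] G. Pillonetto and G. De Nicolao. A new kernel-based approach for linear system identification. *Automatica*, 46:81–93, 2010.

[22] G. Pillonetto, F. Dinuzzo, T. Chen, G. De Nicolao, and L. Ljung. Kernel methods in system identification, machine learning and function estimation: a survey. *Automatica*, 50:657–682, 2014.

[23] G. Pillonetto and A. Scampicchio. Sample complexity and minimax properties of exponentially stable regularized estimators. *IEEE Trans. Automat. Control*, 67:2330–2342, 2022.

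[24] R. Pollack and M.-F. Roy. On the number of cells defined by a set of polynomials. *C. R. Acad. Sci. Paris*, 316:573–577, 1993.

[25] J. Rousseau and B. Szabó. Asymptotic behaviour of the empirical Bayes posteriors associated to maximum marginal likelihood estimator. *Ann. Statist.*, 45:833–865, 2017.

[26] Yu.A. Rozanov. *Stationary Random Processes*. Holden-Day, 1967.

[27] M. Rudelson and R. Vershynin. Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.*, 18(82):1–9, 2013.

[28] B. Szabó, A.W. van der Vaart, and J.H. van Zanten. Frequentist coverage of adaptive nonparametric Bayesian credible sets. *Ann. Statist.*, 43:1391–1428, 2015.

[29] H.E. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.*, 133:167–178, 1968.

[30] M. Zorzi and A. Chiuso. The harmonic analysis of kernel functions. *Automatica*, 94:125–137, 2018.
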